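# Screening One Target at a Time: Sharp Bounds between c- and L-Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian c-optimal designs solve a quadratic lasso and can be computed exactly along a regularization path, whereas designing for $r$ quantities jointly leads to a group lasso. We ask what is lost by keeping only the samples needed for single linear combinations of these quantities. We consider approximate designs on a finite candidate set, in the Bayesian linear model with scalar observations.

A sample can be inessential for every combination and every sample size, and still be needed for the joint problem. However, the posterior covariance of the $r$ quantities under any design is matched, in the Loewner order, by a design on the retained samples that uses $\Lambda_r^2$ times as many observations. Here $\Lambda_r$ is the projection constant of $r$-dimensional Euclidean space, and this factor ($16/\pi^2$ for $r=2$, $9/4$ for $r=3$) is best possible for every $r$. With at most $k$ retained samples and $\nu$ nuisance parameters, the worst-case loss for L-optimality has order $\min\{r,1+\nu,1+\ln k\}$. For unrestricted $\nu$, it is asymptotic to $\frac2\pi r(1-k^{-2/r})$ as $r,k\to\infty$, even if screening is done for the given sample size only. Finally, an explicit mixture of c-optimal designs is L-optimal up to a factor logarithmic in the number of candidates.

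## 1 Introduction

An experiment is often planned to answer several questions at once. In a linear model with parameter $\theta\in\mathbb R^m$, a c-optimal design minimizes the variance for one quantity $c^\top\theta$, and an L-optimal design minimizes the sum of the variances for $r$ quantities $K^\top\theta$; see Pukelsheim (1993). Sagnol and Pauwels (2019) rewrote the Bayesian versions of these problems as lasso and group lasso problems with a squared penalty. Sagnol and Pronzato (2023) deduced safe rules for removing *inessential* samples, those with zero weight in all optimal designs. They also gave a homotopy algorithm that finds c-optimal designs for all sample sizes in finitely many steps. The polyhedral structure behind it is not available for $r>1$ (their Remark 4.2).

This difference suggests a question. **Suppose that we discard the samples that are inessential for every $c$ in the range of $K$, whatever the sample size. How much can we lose when $K^\top\theta$ is estimated jointly?**

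Two answers are readily available. If $r=m$, nothing is lost, because the extreme points of the Elfving set carry an essentially complete class of designs (Pukelsheim, 1993, Section 8.5); Indyk et al. (2020) prove an approximate version for spectral spanners. In general, mixing the c-optimal designs of the $r$ columns of $K$ loses at most a factor $r$. We know of no better upper bound, and of no lower bound. In compressed sensing, Mishali and Eldar (2008) reduce joint sparse recovery to random linear combinations of the responses, and van den Berg and Friedlander (2009) compare this with $\ell_{1,2}$ minimization. Those works concern the recovery of a given sparse matrix, not the ratio of optimal values.

**Our contribution** is to determine the worst-case loss.

- In terms of $r$ alone, it is exactly $\Lambda_r^2$. The upper bound holds in the Loewner order, hence for all monotone criteria at once.
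- In terms of $r$, the number $\nu$ of nuisance parameters and the number $k$ of retained samples, it has order $\min\{r,1+\nu,1+\ln k\}$. With polynomially many candidates, this improves the factor $r$ exponentially.
- For unrestricted $\nu$ and $r,k\to\infty$, it is asymptotic to $\frac2\pi r(1-k^{-2/r})$, whether screening uses all sample sizes or only one.

Several of our tools come from the geometry of normed spaces. The constant $\Lambda_r$ is due to Grünbaum (1960) and Rutovitz (1965), and without a prior the upper bound $\Lambda_r^2$ amounts to the corresponding extension property of operators into Euclidean space. Turning a nonlinear map into a linear one by averaging is a classical device, and a similar logarithm arises in the extension theorem of Johnson and Lindenstrauss (1984). Our examples use almost Euclidean subspaces of $\ell_1^N$ (Figiel et al., 1977). The prior creates an additional obstacle to lower bounds. The dual solution must equal the lasso residual, so the retained samples have to produce the certificate that excludes the others, for every target and along the whole path. We achieve this by adding slightly biased copies of the useful samples.

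Section 2 fixes notation. Section 3 proves the upper bounds and Section 4 shows that they are sharp. Section 5 treats a single sample size and mixtures of c-optimal designs. Examples are given in Section 6, and Appendix A gives the exact constant for screening with $q$ targets at a time.

## 2 Background on optimal designs and notation

Let $A=[a_1,\dots,a_p]\in\mathbb R^{m\times p}$. Observing sample $i$ gives $a_i^\top\theta$ plus independent $\mathcal N(0,\sigma^2)$ noise. The prior on $\theta$ is Gaussian, with covariance $I_m$ after a change of coordinates. For nonempty $S\subseteq[p]$, let $\mathscr P(S)$ be the set of probability vectors supported in $S$.

Let $K\in\mathbb R^{m\times r}$ have rank $r\ge2$, and put $\lambda=\sigma^2/n$. With $n$ observations allocated according to $w$, and integrality ignored, the posterior covariance of $K^\top\theta$ is

$$\Sigma_\lambda(w)=\lambda K^\top M_\lambda(w)^{-1}K,\qquad M_\lambda(w)=\sum_i w_ia_ia_i^\top+\lambda I_m .$$

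Set $V_S(\lambda)=\min_{w\in\mathscr P(S)}\operatorname{tr}\Sigma_\lambda(w)$ and $V=V_{[p]}$. A design attaining $V(\lambda)$ is L-optimal. Replacing $K$ by a vector $c$ gives c-optimality.

We write $X_i$ for the $i$th row of $X$, viewed as a column, and put

$$\|X\|_{1,2}=\sum_i\|X_i\|,\qquad \langle K,Y\rangle=\operatorname{tr}K^\top Y,\qquad \alpha_S(Y)=\max_{i\in S}\|Y^\top a_i\|.$$

We use the following results, valid for any matrix $K$ (Sagnol and Pauwels, 2019; Sagnol and Pronzato, 2023, Section 3 and Appendix A). With $0/0=0$,

$$\operatorname{tr}\Sigma_\lambda(w)=\min_X\ \|K-AX\|_F^2+\lambda\sum_i\|X_i\|^2/w_i,\tag{2.1}$$

$$V_S(\lambda)=\min_{X:\,X_i=0\ \forall i\notin S}\ \|K-AX\|_F^2+\lambda\|X\|_{1,2}^2,\tag{2.2}$$

$$V_S(\lambda)=\max_Y\ 2\langle K,Y\rangle-\|Y\|_F^2-\alpha_S(Y)^2/\lambda .\tag{2.3}$$

The maximizer in (2.3) is unique. It satisfies $Y=K-AX=\lambda M_\lambda(w)^{-1}K$ for every optimal $X$ and $w$. Moreover,

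$$V_S(\lambda)=\langle K,Y\rangle=\|Y\|_F^2+\alpha_S(Y)^2/\lambda,\qquad \|Y^\top a_i\|<\alpha_S(Y)\ \Rightarrow\ w_i=0.\tag{2.4}$$

For $K=c$, problem (2.2) is the *quadratic lasso*, and optimal solutions satisfy $\alpha_S(y)=\lambda\|x\|_1$.

**Definition 2.1.** The set $S$ is *c-sufficient at $\lambda$* if, for every $c\in\operatorname{range}K$, some design that is c-optimal over all of $[p]$ is supported in $S$. It is *c-sufficient* if this holds for every $\lambda>0$.

Throughout, expectations in $s$ refer to the uniform distribution on the unit sphere of $\mathbb R^r$. Define $\Lambda_0=0$ and

$$\Lambda_r=r\,\mathbb E|s_1|=\frac{r\,\Gamma(r/2)}{\sqrt\pi\,\Gamma((r+1)/2)}.$$

If $g_r$ is standard normal in $\mathbb R^r$, then $\Lambda_r=r\sqrt{2/\pi}/\mathbb E\|g_r\|$. We have $2r/\pi\le\Lambda_r^2\le r$ and $\Lambda_r^2\sim2r/\pi$. For $1\le q\le r$,

$$\Lambda_r/\Lambda_q=(r/q)\,\mathbb E\|(s_1,\dots,s_q)\|\ \ge\ (r/q)\,\mathbb E\|(s_1,\dots,s_q)\|^2=1.\tag{2.5}$$

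With $\beta=(r-1)/2$, the variable $1-s_1^2$ has density $(\Lambda_r/r)\,\beta z^{\beta-1}(1-z)^{-1/2}$ on $(0,1)$. The last factor is increasing, so $z^{-\beta}\,\mathbb P(1-s_1^2\le z)$ increases from $\Lambda_r/r$ to $1$. Hence

$$z^\beta/r\ \le\ \mathbb P(1-s_1^2\le z)\ \le\ z^\beta,\qquad 0\le z\le1.\tag{2.6}$$

Finally, put

$$\omega_{r,k}=1-(6k)^{-2/(r-1)},\qquad \psi(r,k)=r(1-k^{-2/r}).$$

Then $r\omega_{r,k}\le\min\{r,4\ln(6k)\}$ and $\psi(r,k)\ge(1-e^{-1})\min\{r,2\ln k\}$. By concavity, multiplying $x>0$ by $1+o(1)$ multiplies $1-e^{-x}$ by $1+o(1)$, uniformly in $x$. In particular, $r\omega_{r,k}\sim\psi(r,k)$ as $\min(r,k)\to\infty$.

## 3 Designs on a c-sufficient set

### 3.1 Two lemmas

The first lemma limits how well $k$ directions can approximate a random one.

**Lemma 3.1.** *Let $u_1,\dots,u_k\in\mathbb R^r$ be unit vectors and $h(s)=\max_i|u_i^\top s|$. Then $\mathbb Eh^2\le\omega_{r,k}$ and, for all $v\in\mathbb R^r$,*

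$$r\,\mathbb E\big[|v^\top s|\,h(s)\big]\le\Lambda_r\sqrt{\omega_{r,k}}\,\|v\|.$$

*Proof.* Let $Z=-\beta\ln(1-h^2)$. By (2.6) and a union bound,

$$\mathbb P(Z\ge\ln k+t)\le e^{-t},\qquad t\ge0,\tag{3.1}$$

so $\mathbb E(Z-\ln k)_+^2\le2$. Let $f\ge0$ satisfy $\mathbb Ef=1$ and $\mathbb Ef^2\le\pi/2$. By Cauchy–Schwarz, $\mathbb E[fZ]\le\ln k+\sqrt\pi\le\ln(6k)$. Since $h^2=1-e^{-Z/\beta}$, Jensen's inequality gives

$$(\mathbb E[fh])^2\le\mathbb E[fh^2]\le1-(6k)^{-1/\beta}=\omega_{r,k}.$$

Take first $f=1$. Then take $f=r|v^\top s|/\Lambda_r$ with $\|v\|=1$, for which $\mathbb Ef^2=r/\Lambda_r^2\le\pi/2$. ∎

The choice $v=u_1$ shows that $\Lambda_r^2\omega_{r,k}\ge1$. The second lemma passes from the penalized lasso to the constrained one.

**Lemma 3.2.** *Let $S$ be c-sufficient and $c\in\operatorname{range}K$.*

*(i) For every $x\in\mathbb R^p$, some $x'$ supported in $S$ satisfies $\|x'\|_1\le\|x\|_1$ and $\|c-Ax'\|\le\|c-Ax\|$.*

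*(ii) $\max_{i\in S}|a_i^\top c|=\max_{i\in[p]}|a_i^\top c|$.*

*Proof.* For $z\ge0$, let $f_S(z)$ be the minimum of $\|c-Ax\|^2$ over $x$ supported in $S$ with $\|x\|_1^2\le z$, and let $f=f_{[p]}$. Both functions are convex and nonincreasing, with $f\le f_S$ and $f(0)=f_S(0)$. By (2.2) and c-sufficiency,

$$\min_z\,[f_S(z)+\lambda z]=\min_z\,[f(z)+\lambda z]\qquad\text{for all }\lambda>0.$$

Fix $z>0$ and let $-\lambda\le0$ be a subgradient of $f_S$ at $z$. If $\lambda>0$, then $z$ attains the left-hand minimum, so $f_S(z)\le f(z)$. If $\lambda=0$, then $f_S(z)=\min f_S\le f(z)+\varepsilon z$ for every $\varepsilon>0$. Thus $f_S=f$, which is (i).

Part (ii) follows from $f_S(z)=\|c\|^2-2\sqrt z\max_{i\in S}|a_i^\top c|+O(z)$ as $z\to0$. ∎

### 3.2 The comparison theorem

**Theorem 3.3.** *Let $S$ be c-sufficient, $k=|S|$, and*

$$\gamma=\min\{\Lambda_r^2\,\omega_{r,k},\ 1+\Lambda_{m-r}^2\}.$$

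*For every $\lambda>0$ and $w\in\mathscr P([p])$, there is $w'\in\mathscr P(S)$ such that*

$$\Sigma_{\lambda/\gamma}(w')\preceq\Sigma_\lambda(w).$$

*Consequently, $\Sigma_\lambda(w')\preceq\gamma\,\Sigma_\lambda(w)$ and $V_S(\lambda)\le\gamma V(\lambda)$.*

In words, $\gamma n$ observations on $S$ can do as well as any $n$ observations on $[p]$. For $r=m$ we recover $\gamma=1$.

*Proof.* Fix any $X\in\mathbb R^{p\times r}$ and $Y\in\mathbb R^{m\times r}$, and write $R=K-AX$ and $\alpha=\alpha_S(Y)$. The main step is the inequality

$$\langle K,Y\rangle\le\|R\|_F\|Y\|_F+\sqrt\gamma\,\alpha\|X\|_{1,2}.\tag{3.2}$$

*(i) The first constant.* For $i\in S$, write $Y^\top a_i=\|Y^\top a_i\|u_i$ with $\|u_i\|=1$, and define $h$ as in Lemma 3.1. For a unit vector $s$, apply Lemma 3.2(i) to $c=Ks$ and $x=Xs$. This gives

$$s^\top K^\top Ys=(c-Ax')^\top Ys+\sum_{i\in S}x_i'\,a_i^\top Ys\le\|Rs\|\|Ys\|+\alpha\|Xs\|_1h(s).\tag{3.3}$$

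Multiply by $r$ and take expectations, using $r\,\mathbb E[ss^\top]=I_r$. Cauchy–Schwarz for the first term, and Lemma 3.1 for each row of $X$, give (3.2) with $\Lambda_r^2\omega_{r,k}$ in place of $\gamma$.

*(ii) The second constant.* The subspace $F=\{v\in\mathbb R^r:Yv\in\operatorname{range}K\}$ has codimension $d\le m-r$. Let $P$ and $Q$ be the orthogonal projectors onto $F$ and $F^\perp$.

For a unit vector $v\in F$, Lemma 3.2(ii) with $c=Yv$ gives $|a_i^\top Yv|\le\alpha$ for *all* $i\in[p]$. Thus $\|PY^\top a_i\|\le\alpha$, and $K=R+AX$ yields

$$\langle KP,YP\rangle\le\|RP\|_F\|YP\|_F+\alpha\sum_i\|PX_i\|.$$

Averaging (3.3) over the unit sphere of $F^\perp$, with $h\le1$, gives

$$\langle KQ,YQ\rangle\le\|RQ\|_F\|YQ\|_F+\alpha\Lambda_d\sum_i\|QX_i\|,$$

which is also true for $d=0$. Add the two inequalities and use $\|PX_i\|+\Lambda_d\|QX_i\|\le(1+\Lambda_d^2)^{1/2}\|X_i\|$. Since $\Lambda_d\le\Lambda_{m-r}$ by (2.5), this completes the proof of (3.2).

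*(iii) Traces.* By (3.2),

$$2\langle K,Y\rangle-\|Y\|_F^2-\gamma\alpha^2/\lambda\le\|R\|_F^2+\lambda\|X\|_{1,2}^2 .$$

Maximizing over $Y$ and minimizing over $X$ gives $V_S(\lambda/\gamma)\le V(\lambda)$.

*(iv) The Loewner order.* The hypothesis depends only on the range of $K$, so (iii) applies to $KD^{1/2}$ for every $D\succ0$. Hence

$$\min_{w'\in\mathscr P(S)}\operatorname{tr}\,D\,[\Sigma_{\lambda/\gamma}(w')-\Sigma_\lambda(w)]\le0,$$

and by continuity this holds for all $D\succeq0$. The expression is convex in $w'$ and linear in $D$. The minimax theorem on $\{D\succeq0:\operatorname{tr}D=1\}$ gives one $w'$ that works for all $D$, which is the first claim. The others follow from $\Sigma_\lambda(w')\preceq\gamma\Sigma_{\lambda/\gamma}(w')$, valid because $\gamma\ge1$. ∎

## 4 Sharpness of the bounds

### 4.1 Samples that are inessential for every single target

**Proposition 4.1.** *Let $u_1,\dots,u_\ell$ and $v_1,\dots,v_N$ be unit vectors in $\mathbb R^r$, and let $\rho,\mu>0$ satisfy*

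$$\max_j|u_j^\top y|\ge\rho\|y\|,\qquad\frac1N\sum_i|v_i^\top y|\ge\mu\|y\|\qquad\forall y\in\mathbb R^r.\tag{4.1}$$

*For every $\varepsilon\in(0,1)$, there is a problem with $m=2r+N$ and $p=\ell+2N$, and a set $S$ of $\ell+N$ samples, such that:*

*(i) every sample outside $S$ is inessential for every nonzero $c\in\operatorname{range}K$ and every $\lambda>0$;*

*(ii) $\liminf_{\lambda\to0}V_S(\lambda)/V(\lambda)\ge(1-\varepsilon)^2(r\rho\mu)^2$.*

*Proof.* Let $X\in\mathbb R^{N\times r}$ have rows $v_i/(N\rho\mu)$. Then $\|X\|_{1,2}=1/(\rho\mu)$ and $\|Xy\|_1\ge\|y\|/\rho$. Since $y\mapsto\|Xy\|_1$ is the support function of $X^\top[-1,1]^N$,

$$\text{every }y\in\mathbb R^r\text{ equals }X^\top z\text{ for some }z\text{ with }\|z\|_\infty\le\rho\|y\|.\tag{4.2}$$

Let $B=(X^\top X)^{-1}X^\top$ have columns $b_i$, and let $\Pi=I_N-XB$, an orthogonal projector. Then $BX=I_r$, $\Pi X=0$ and $B^\top X^\top+\Pi=I_N$. Put $\delta=\varepsilon/(\sqrt N\max_i\|b_i\|)$.

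In $\mathbb R^r\times\mathbb R^r\times\mathbb R^N$, take $K=[I_r;0;0]$ and three kinds of samples:

$$\text{direct: }(u_j,0,0),\qquad\text{biased: }(b_i,\delta b_i,\Pi e_i),\qquad\text{unbiased: }(1-\varepsilon)(b_i,0,\Pi e_i).$$

The set $S$ consists of the direct and the biased samples.

*(i)* Fix $c=(c_1,0,0)\ne0$ and $\lambda>0$. Let $y=(y_1,y_2,y_3)$ be the dual optimum over all samples, and let $\alpha=\|A^\top y\|_\infty$. Since $c^\top y=\lambda c^\top M_\lambda(w)^{-1}c>0$ for an optimal $w$, we have $y_1\ne0$. Therefore

$$\alpha\ge\alpha_0:=\max_j|u_j^\top y_1|\ge\rho\|y_1\|>0.$$

By (4.2), $y_1=X^\top z$ with $\|z\|_\infty\le\alpha_0$. Consider $y'=(y_1,0,\Pi z)$. Its inner products with the $i$th biased and unbiased samples are $z_i$ and $(1-\varepsilon)z_i$, so $\|A^\top y'\|_\infty=\alpha_0\le\alpha$. Also $c^\top y'=c^\top y$.

Optimality of $y$ in (2.3) now forces $\|y\|\le\|y'\|$, whence $\|y_2\|\le\|\Pi z\|\le\sqrt N\alpha$. Comparing the $i$th unbiased sample $a$ with its biased copy, we get

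$$|a^\top y|\le(1-\varepsilon)\big(\alpha+\delta\|b_i\|\|y_2\|\big)\le(1-\varepsilon^2)\alpha<\alpha.$$

By (2.4), this sample is inessential.

*(ii)* In (2.2), the coefficients $X/(1-\varepsilon)$ on the unbiased samples leave no residual. Thus $V(\lambda)\le\lambda/((1-\varepsilon)\rho\mu)^2$.

In (2.3), take $Y=t\,[I_r;-\delta^{-1}I_r;0]$ with $t>0$. Then $Y^\top a=0$ for every biased sample $a$, so $\alpha_S(Y)=t$. Optimizing over $t$ gives

$$V_S(\lambda)\ge\frac{\lambda r^2}{1+\lambda r(1+\delta^{-2})}.$$

Dividing the two bounds proves (ii). ∎

Rescaling $A$ has the same effect as changing $\lambda$, so this loss can be made to occur at any prescribed sample size. The vectors in (4.1) are supplied by standard random constructions.

**Lemma 4.2.** *The inequalities (4.1) can be satisfied with*

$$\mu=\frac{\Lambda_r}r-\frac2{\sqrt N}\quad\text{for any }N,\qquad\rho=\sqrt{1-(r^3/\ell)^{2/r}}-\frac1r\quad\text{for any }\ell\ge r^3.$$

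*Proof.* Draw all vectors independently and uniformly on the sphere. With independent random signs $\epsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|y\|=1}\Big[\frac{\Lambda_r}r-\frac1N\sum_i|v_i^\top y|\Big]\le\frac2N\,\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|\le\frac2{\sqrt N}.$$

Next let $t=\rho+1/r$. For a fixed unit vector $y$, (2.6) gives $\mathbb P(|u_j^\top y|\ge t)\ge(1-t^2)^{r/2}/r=r^2/\ell$. Hence $\mathbb P(\max_j|u_j^\top y|<t)\le e^{-r^2}$. The sphere has a $(1/r)$-net with at most $(1+2r)^r<e^{r^2}$ points. With positive probability, the maximum is at least $t$ on the net, and so at least $\rho$ on the sphere. ∎

### 4.2 The worst-case loss

Let $\gamma^*(r,\nu,k)$ be the supremum of $V_S(\lambda)/V(\lambda)$ over all $\lambda>0$, all problems with $\operatorname{rank}K=r$ and $m-r\le\nu$, and all c-sufficient $S$ with $|S|\le k$.

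**Theorem 4.3.** *Let $r\ge2$, $\nu\ge0$ and $k\ge1$.*

*(i) $\gamma^*(r,\infty,\infty)=\Lambda_r^2$.*

*(ii) $\gamma^*(r,\infty,k)\sim\frac2\pi\,r(1-k^{-2/r})$ as $\min(r,k)\to\infty$.*

*(iii) The ratio of $\gamma^*(r,\nu,k)$ to $\min\{r,1+\nu,1+\ln k\}$ lies between two positive absolute constants.*

*Proof.* All upper bounds follow from Theorem 3.3 and the estimates of Section 2.

For the lower bounds, note that $\gamma^*$ is nondecreasing in $r$. Indeed, add a coordinate on which every $a_i$ vanishes, and append to $K$ a column of length $\varepsilon$ along it. This preserves $m-r$ and c-sufficiency, and adds $\varepsilon^2$ to both $V_S$ and $V$. We may therefore apply Proposition 4.1 in any dimension $d\le r$.

*(i)* Take $d=r$. A fine net gives $\rho$ arbitrarily close to $1$, and $N\to\infty$ in Lemma 4.2 gives $r\mu\to\Lambda_r$.

*(ii)* Take $d=\min\{r,\lceil\ln^2k\rceil\}$, $N=d^2$ and $\ell=k-d^2$. Then $\ln(\ell/d^3)\sim\ln k$ and $\psi(d,k)\to\infty$. Lemma 4.2 gives $\rho^2\sim\psi(d,k)/d$ and $d\mu=\Lambda_d-2\sim\sqrt{2d/\pi}$. Thus $(d\rho\mu)^2\sim\frac2\pi\psi(d,k)$. If $d<r$, both $\psi(d,k)$ and $\psi(r,k)$ are asymptotic to $2\ln k$.

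*(iii)* Take $d=\lfloor\min\{r,\nu/26,(\ln k)/4\}\rfloor$. Since $\gamma^*\ge1$, we may assume $d\ge2$. Let $N=25d$, so that $d\mu\ge0.39\sqrt d$. Let the $u_j$ form a $1$-net of the sphere with at most $3^d$ points, so that $\rho=1/2$ is admissible. There are $26d\le\nu$ nuisance parameters, $|S|\le3^d+25d\le e^{4d}\le k$, and $(d\rho\mu)^2\ge d/27$. ∎

A factor $\gamma\ge1$ in sample size implies the same factor in variance. Theorem 4.3 therefore also describes the best possible sample-size factor in Theorem 3.3.

## 5 Screening for a single sample size

### 5.1 Mixtures of c-optimal designs

We now fix $\lambda$. Let $\xi$ be a random vector in $\mathbb R^r$ with $\mathbb E\xi\xi^\top=I_r$. Let $x=x(\xi)$ be a measurable choice of solution of the quadratic lasso for $c=K\xi$, for example the one of least Euclidean norm. When $x\ne0$, the design $|x|/\|x\|_1$ is c-optimal. Define

$$W=\mathbb E\big[\|K\xi-Ax\|^2+\lambda\|x\|_1^2\big],\qquad\bar w_i=\frac{\mathbb E[\|x\|_1|x_i|]}{\mathbb E\|x\|_1^2}.$$

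Thus $W$ is the mean variance for an experimenter who learns the target before designing, and $\bar w$ is a mixture of that experimenter's designs. We exclude the case $x=0$ almost surely, in which $W=\|K\|_F^2$ and all designs are L-optimal.

**Theorem 5.1.** *Suppose that all $x(\xi)$ are supported in one set of $k\le p$ samples. Let $\kappa=\max\mathbb E\max_{i\le k}(u_i^\top\xi)^2$, the outer maximum being over unit vectors $u_1,\dots,u_k$. Then*

$$W\le V(\lambda)\le\operatorname{tr}\Sigma_\lambda(\bar w)\le\kappa W.$$

*Proof.* For an L-optimal $w$, we have $W\le\mathbb E\,\xi^\top\Sigma_\lambda(w)\xi=V(\lambda)$.

For the last inequality, let $X=\mathbb E[x\xi^\top]$. Then $K-AX=\mathbb E[(K\xi-Ax)\xi^\top]$, so Bessel's inequality gives $\|K-AX\|_F^2\le\mathbb E\|K\xi-Ax\|^2$. Write $X_i=\|X_i\|u_i$ with $\|u_i\|=1$. By Cauchy–Schwarz,

$$\|X_i\|^2=\big(\mathbb E[x_i\,u_i^\top\xi]\big)^2\le\mathbb E[\|x\|_1|x_i|]\ \mathbb E\Big[\frac{|x_i|}{\|x\|_1}(u_i^\top\xi)^2\Big].$$

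Hence $\sum_i\|X_i\|^2/\bar w_i\le\kappa\,\mathbb E\|x\|_1^2$. Since $\kappa\ge1$, (2.1) concludes the proof. ∎

**Corollary 5.2.** *(i) For $\xi=\sqrt r\,s$, we have $\kappa\le r\omega_{r,k}\le\min\{r,4\ln(6p)\}$.*

*(ii) Let $G=[g_1,\dots,g_N]$ be an $r\times N$ standard normal matrix with $N\ge16pr$. Let $\xi$ be uniform on the points $\sqrt N(GG^\top)^{-1/2}g_j$. With probability at least $1-2e^{-N/32}$, we have $\kappa\le(3.5+\sqrt{8\ln p})^2$.*

*Proof.* Part (i) is Lemma 3.1. For (ii), assign each $j$ to a maximizing index $i$. This shows that $\sqrt\kappa\le\max_\tau F_\tau/\sigma_{\min}(G)$, where $\tau$ ranges over the $p^N$ maps $[N]\to[p]$ and $F_\tau^2=\sum_i\|G_{\tau^{-1}(i)}\|_{\rm op}^2$. Here $G_I$ denotes the submatrix with columns in $I$.

The standard Gaussian bounds (Davidson and Szarek, 2001) are $\mathbb E\|G_I\|_{\rm op}^2\le(\sqrt r+\sqrt{|I|})^2+1$ and $\mathbb E\sigma_{\min}(G)\ge\sqrt N-\sqrt r$. Therefore

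$$\mathbb EF_\tau\le\sqrt{pr}+\sqrt N+\sqrt p\le1.5\sqrt N,\qquad\mathbb E\sigma_{\min}(G)\ge0.75\sqrt N.$$

Both $F_\tau$ and $\sigma_{\min}$ are 1-Lipschitz functions of $G$. By Gaussian concentration and a union bound over $\tau$, each of the inequalities $\max_\tau F_\tau\le\sqrt N(1.75+\sqrt{2\ln p})$ and $\sigma_{\min}(G)\ge\sqrt N/2$ fails with probability at most $e^{-N/32}$. ∎

Thus polynomially many runs of the homotopy algorithm achieve the logarithmic factor.

### 5.2 The sharp asymptotic constant

Define $\gamma_1^*(r,k)$ like $\gamma^*(r,\infty,k)$, but require $S$ to be c-sufficient only at the value of $\lambda$ where $V_S/V$ is evaluated. Lemma 3.2 is then unavailable. Theorem 5.1 gives $\gamma_1^*(r,k)\le r\omega_{r,k}$, which exceeds the lower bound of Theorem 4.3(ii) by an asymptotic factor $\pi/2$. The next result closes this gap.

**Theorem 5.3.** *As $\min(r,k)\to\infty$, we have $\gamma_1^*(r,k)\sim\frac2\pi\,r(1-k^{-2/r})$.*

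*Proof.* Only the upper bound is needed. Consider a sequence of problems with $\min(r,k)\to\infty$, and write $\psi=\psi(r,k)$. Rescale $A$ and $K$ so that $\lambda=1$ and $V_S=1$, and put $V=\varepsilon^2$. We may assume $\varepsilon^2\le\pi/(2\psi)$, so that $\varepsilon\to0$.

Let $X$ solve (2.2) over all samples, with residual $R$. Let $Y$ solve (2.3) on $S$, and define $\alpha$ and $h$ as in the proof of Theorem 3.3. By Section 2, $\|Y\|_F^2+\alpha^2=1$, and $C=K^\top Y$ is symmetric with trace $1$.

For each unit vector $s$, let $x$ be a solution of the full quadratic lasso for $c=Ks$ that is supported in $S$. Put $y=Ks-Ax$ and $t=\|x\|_1=\|A^\top y\|_\infty$. Then

$$s^\top Cs\le\|y\|\|Ys\|+\alpha\,t\,h(s),\qquad\|y\|^2+t^2\le s^\top\Sigma_1(w^*)s,\tag{5.1}$$

where $w^*$ is L-optimal over all samples.

*(i) A lower bound on $t$.* By Cauchy–Schwarz in (5.1), $(s^\top Cs)^2\le s^\top\Sigma_1(w^*)s$. Summing over an orthonormal eigenbasis of $C$ gives $\operatorname{tr}C^2\le\varepsilon^2$. The variable $r\,s^\top Cs$ therefore has mean $1$ and variance

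$$2(r\operatorname{tr}C^2-1)/(r+2)\le2\varepsilon^2 .$$

Also $r\,\mathbb E[\|y\|\|Ys\|]\le\varepsilon$. Hence $r\,t\,h\ge1-o(1)$ with probability $1-o(1)$.

By (3.1), with probability at least $1-1/\ln k$ we have $h^2\le1-(k\ln k)^{-2/(r-1)}\sim\psi/r$. Consequently there is a number $t_*\sim(r\psi)^{-1/2}$ such that $\mathbb P(t\ge t_*)\to1$.

*(ii) Comparison with $X$.* By (2.4) and $K=R+AX$,

$$\|y\|^2+t^2=y^\top Ks\le\|y\|\|Rs\|+t\|Xs\|_1,$$

so $t^2\le t\|Xs\|_1+\|Rs\|^2/4$. On the event $t\ge t_*$, multiplying by $t_*/t$ gives $t_*^2\le t_*\|Xs\|_1+\|Rs\|^2/4$. Taking expectations,

$$(1-o(1))\,rt_*^2\le t_*\Lambda_r\|X\|_{1,2}+\tfrac14\|R\|_F^2\le\tfrac12rt_*^2+\frac{\Lambda_r^2}{2r}\|X\|_{1,2}^2+\tfrac14\|R\|_F^2 .$$

Since $\Lambda_r^2/r\ge2/\pi>1/2$, we obtain $(1-o(1))/\psi\le(\Lambda_r^2/r)\,\varepsilon^2$. This says that $V_S/V\le(1+o(1))\frac2\pi\psi$. ∎

## 6 Examples

### 6.1 Two targets and nine samples

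Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero, and let $0<\delta<1$. In $\mathbb R^2\times\mathbb R^2\times\mathbb R$, take $K=[I_2;0;0]$ and the samples

$$\big(\tfrac12(v_i-v_j),0,0\big)\ \ (i<j),\qquad(v_i,\delta v_i,1),\qquad(1-\delta)(v_i,0,1).$$

The last parameter is an intercept, which the paired differences eliminate.

The argument of Proposition 4.1(i) applies with $y'=(y_1,0,-\bar z)$, where $\bar z$ is the midrange of the three numbers $v_i^\top y_1$. Their half-range is $\alpha_0$, and $|\bar z|\le\alpha_0$ because they sum to zero. Thus $\|y_2\|\le\alpha$, and the last three samples are inessential for every nonzero $c\in\operatorname{range}K$ and every $\lambda$.

Let $S$ be the first six samples. The coefficients $2v_i/(3(1-\delta))$ on the last three, and the dual point used in Proposition 4.1(ii), give

$$V(\lambda)\le\frac{4\lambda}{(1-\delta)^2},\qquad V_S(\lambda)\ge\frac{4\lambda}{3/4+2\lambda(1+\delta^{-2})}.$$

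For $\delta=0.05$ and $\lambda=10^{-5}$, discarding the three samples raises the optimal total variance by more than 19%.

### 6.2 Numerical values

| $r$ | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Worst-case loss $\Lambda_r^2$ | 1.62 | 2.25 | 3.52 | 6.69 | 32.15 |

The L-optimal image example of Sagnol and Pronzato (2023, Section 5.1) has $r=50$ and $p=1200$. For any problem of this size, Theorem 3.3 bounds the loss by $9.8$, against the elementary bound $50$. The spherical mixture of Corollary 5.2(i) is L-optimal within a factor $15.3$.

## 7 Conclusion

Screening one target at a time is not safe for the joint problem. Its worst-case cost is the square of the Euclidean projection constant, and is at most logarithmic in the number of retained samples. These are structural results, and we do not claim that the mixtures are faster than solving the group lasso. For screening at a single sample size, we have not determined the dependence on the number of nuisance parameters, or the exact constant for fixed $r$. That constant lies between $\Lambda_r^2$ and $r$, and is asymptotic to $\Lambda_r^2$.

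## Appendix A. Screening with several targets at a time

Let $1\le q\le r$. Call $S$ *$q$-sufficient* if, for every $\lambda>0$ and $U\in\mathbb R^{r\times q}$, some L-optimal design for $KU$ is supported in $S$.

**Theorem A.1.** *For $q$-sufficient $S$, the conclusions of Theorem 3.3 hold with $\gamma=\Lambda_r^2/\Lambda_q^2$. No smaller constant depending only on $r$ and $q$ is valid, even in $V_S\le\gamma V$.*

*Proof.* The proof of Lemma 3.2(i) applies to the target $KU$, with the Frobenius and $\ell_{1,2}$ norms. When $U$ has orthonormal columns, (3.3) becomes

$$\langle KU,YU\rangle\le\|RU\|_F\|YU\|_F+\alpha\|XU\|_{1,2}.$$

Average over uniformly distributed $U$ and multiply by $r/q$. We have $\mathbb EUU^\top=(q/r)I_r$, and (2.5) gives $(r/q)\,\mathbb E\|U^\top v\|=(\Lambda_r/\Lambda_q)\|v\|$. This proves (3.2), and steps (iii) and (iv) are unchanged.

For sharpness, let $U\in\mathbb R^{r\times q}$ have singular values $\sigma_1,\dots,\sigma_q$, with sum $\|U\|_*$. The quantity $\mathbb E\|U^\top s\|=\mathbb E(\sum_j\sigma_j^2s_j^2)^{1/2}$ is convex and symmetric in the $\sigma_j$. Replacing them by their mean and using (2.5) gives

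$$\mathbb E\|U^\top s\|\ge\frac{\Lambda_r}{r\Lambda_q}\|U\|_*.$$

Fix $0<\mu<\Lambda_r/(r\Lambda_q)$. By the uniform law of large numbers, there are unit vectors $v_i$ with $\frac1N\sum_i\|U^\top v_i\|\ge\mu\|U\|_*$ for all $U$. Use them in the construction of Proposition 4.1, with $\rho$ close to $1$.

Now $\|XU\|_{1,2}\ge\|U\|_*/\rho$. By duality, every $Y_1\in\mathbb R^{r\times q}$ equals $X^\top Z$ for some $Z$ with

$$\max_i\|Z_i\|\le\rho\|Y_1\|_{\rm op}\le\max_j\|Y_1^\top u_j\|.$$

Comparing the dual optimum $(Y_1,Y_2,Y_3)$ for a nonzero $KU$ with $(Y_1,0,\Pi Z)$ gives $\|Y_2\|_F\le\sqrt N\alpha$, as before. The unbiased samples are thus inessential, and $S$ is $q$-sufficient. Proposition 4.1(ii) is unchanged, and $(1-\varepsilon)^2(r\rho\mu)^2$ can be made arbitrarily close to $\Lambda_r^2/\Lambda_q^2$. ∎
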